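# A Short Proof of Global Optimality for Constrained 2-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson, Ravi and Shamis showed that n points can be divided into two clusters, subject to must-link and cannot-link constraints, so as to minimize the maximum diameter or maximize the minimum separation in O(n² log n) time. Their method performs a binary search with a 2SAT solver, and they reduce the number of solver calls by accepting an error factor of 1 + ε. We give a simpler proof of stronger guarantees. The points are placed one at a time by a single rule: find the most expensive available move and make the opposite one. One exchange argument shows that this rule is optimal for both objectives and handles both kinds of constraints. The algorithm is exact and takes O(n²) time. Its proof needs no satisfiability solver, no search over thresholds and no facts about spanning trees.

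## 1 Introduction and Motivation

A must-link (ML) constraint keeps two points together, and a cannot-link (CL) constraint keeps them apart [13]. The main result of Davidson, Ravi and Shamis [3] is that, for two clusters, the best diameter or separation under such constraints can be found exactly in O(n² log n) time. Their Theorem 4.1 adds a (1 + ε)-approximation that makes O(log log(D_max/D_min)) calls to 2SAT, where D_max and D_min are the extreme distances.

We know of two earlier routes to results of this kind.

1. **Threshold search.** The proof in [3] encodes each candidate value as a formula, invokes a linear-time 2SAT algorithm (see [2]) and bisects the sorted distances. Since the clauses express only equalities and disequalities, a graph search could replace the solver. One would still have to justify a feasibility test and a search procedure around it.

2. **Spanning trees.** Without constraints, two-coloring a maximum spanning tree minimizes the diameter. This problem has a long history [12, 6, 1, 5], and a quadratic bound is known [8]. The shortest proofs we know are those of Wang and Chen [14, Lemma 4.1] and Xu and Yang [15, Lemma 1.1]. They take the construction and the cycle property of an optimal tree as given, and then argue about the parity of a cycle or path. Separation is treated with a different tree, the minimum spanning tree [4]. Constraints can be accommodated by contracting points or giving the edges signs, which adds a further step.

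Our proof compares the greedy labeling directly with an optimal one, and so avoids all of these intermediate objects. Its ingredients have precedents. The order in which points are placed is Prim's [11], and for the unconstrained diameter the algorithm produces the classical tree coloring. The exchange, which flips a whole set of labels, is the one Newman and Stein [10] use for ground states of highly disordered spin glasses; Jackson and Read [7] describe its relation to Prim's algorithm. In that setting the cost is a sum and the couplings must have widely separated magnitudes [9]. Our cost is a maximum, so no such assumption is needed. Our inequalities (3.1) and (3.2) are also relatives of identity (1) in [15], which is proved there from the cycle property.

**Contributions.** What we offer is a proof; the greedy principle itself is not new.

- We express both objectives and all the constraints as one maximum of pairwise penalties (Section 2).
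- We prove from first principles that one pass minimizes any such maximum (Theorem 3.1). This gives the main result of [3] with a better running time, and also ensures that both clusters are nonempty (Corollary 3.2).
- We recover the bi-criteria, ratio and approximation guarantees of [3] as consequences (Sections 3.2 and 4).

## 2 Expressing Constrained Clustering Problems as Pairwise Penalties

The points are 1, …, n, with n ≥ 2 and symmetric distances D_ij ≥ 0. Ties are allowed, and the triangle inequality is not assumed.

A **labeling** is a vector y ∈ {0,1}ⁿ, where y_i names the cluster of point i. Since the names are interchangeable, we require y₁ = 0 throughout. A **2-clustering** is a labeling that uses both labels.

Each pair of distinct points has two **penalties** in [−∞, +∞]. It pays P_ij(0) = P_ji(0) when its points are together and P_ij(1) = P_ji(1) when they are apart. With ⊕ denoting addition modulo 2, let

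$$\mathrm{cost}(y)=\max_{i<j}P_{ij}(y_i\oplus y_j).$$

### 2.1 Objective Functions

For a 2-clustering y, the diameter dia(y) is the largest distance within a cluster, a singleton having diameter 0. The separation sep(y) is the smallest distance between points in different clusters.

**DEFINITION 1 (Diameter).** Set P_ij(0) = D_ij and P_ij(1) = 0. Then cost(y) = dia(y).

**DEFINITION 2 (Separation).** Set P_ij(0) = −∞ and P_ij(1) = −D_ij. Then cost(y) = −sep(y).

### 2.2 Instance-Level and Cluster-Level Constraints

Once the objective has been chosen, each constraint overwrites one penalty.

**DEFINITION 3 (ML and CL).** For ML(i, j), reset P_ij(1) to +∞. For CL(i, j), reset P_ij(0) to +∞.

A 2-clustering that violates a constraint now costs +∞, and every other 2-clustering keeps its finite cost.

As in [3], cluster-level bounds reduce to these constraints. The bound dia(y) ≤ α says CL(i, j) whenever D_ij > α. The bound sep(y) ≥ β says ML(i, j) whenever D_ij < β.

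## 3 Minimizing the Largest Penalty

### 3.1 Optimizing One Objective

The algorithm in Figure 1 builds a labeling x. Let A_t be the set of the first t points it places. A **move** (v, b) would give label b to a point v ∉ A_t. The **price** of this move is the largest penalty it would incur with the points already placed:

$$c_t(v,b)=\max_{u\in A_t}P_{uv}(x_u\oplus b).$$

---

**Algorithm AvoidWorstMove**

**Input:** The penalties P.

**Output:** A 2-clustering of minimum cost.

1. Let x₁ = 0 and A₁ = {1}.
2. **for** t = 1, …, n − 1 **do**
   - (a) Find a move (v, b) of highest price, and let w_t be that price.
   - (b) Reject the move: let x_v = 1 − b and A_{t+1} = A_t ∪ {v}.
3. **if** x uses both labels, **return** x.
4. Otherwise choose r with w_r smallest, and **return** the labeling obtained from x by flipping every label outside A_r.

---

*Figure 1: One pass for both objectives. Ties are broken arbitrarily.*

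**THEOREM 3.1.** *For arbitrary penalties, the following statements hold.*

- *(a) The labeling x has minimum cost among all labelings.*
- *(b) The output has minimum cost among all 2-clusterings.*
- *(c) The algorithm can be implemented in O(n²) time.*

**Proof:** Let y be a labeling that agrees with x on A_t, where t < n. Obtain y′ from y by flipping every label outside A_t. A pair with both points in A_t, or both outside, pays what it paid before. A pair with u ∈ A_t and v ∉ A_t now pays P_uv(x_u ⊕ y′_v) ≤ c_t(v, y′_v) ≤ w_t. Hence

$$\mathrm{cost}(y')\le\max\{\mathrm{cost}(y),\,w_t\}.\tag{3.1}$$

If y agrees with x on A_t but not on A_{t+1}, then y makes the move rejected in round t. In that case

$$\mathrm{cost}(y)\ge w_t.\tag{3.2}$$

**Part (a):** Choose a minimum-cost labeling y that agrees with x on A_t, with t ≥ 1 as large as possible. If t < n, then (3.1) and (3.2) give cost(y′) ≤ cost(y). But y′ agrees with x on A_{t+1}, contrary to the choice of t. So t = n and y = x.

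**Part (b):** If x uses both labels, Part (a) applies. Otherwise x is all zeros, and the output z is a 2-clustering because 1 ≤ r < n. Any 2-clustering y differs from x, so (3.2) holds for some t, and thus cost(y) ≥ w_r. Applying (3.1) to x and using Part (a), we get

$$\mathrm{cost}(z)\le\max\{\mathrm{cost}(x),\,w_r\}\le\mathrm{cost}(y).$$

**Part (c):** Keep the prices in a table, starting with c₁(j, a) = P_1j(a). After v is placed, update the remaining entries by

$$c_{t+1}(j,a)=\max\{c_t(j,a),\,P_{vj}(x_v\oplus a)\}.$$

Each round then takes O(n) time, as do Steps 3 and 4. ∎

**COROLLARY 3.2.** *Given any set of ML and CL constraints, one can decide in O(n²) time whether some 2-clustering satisfies them all. If so, one can find such a 2-clustering of minimum diameter, or one of maximum separation, within the same bound.*

**Proof:** Form the penalties of Section 2, run the algorithm and evaluate the cost of its output. There are O(n²) distinct constraints, so each step takes O(n²) time. By Theorem 3.1(b), a cost of +∞ means that no 2-clustering is feasible, and a finite cost means that the output is feasible and optimal. ∎

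This completes the proof of the main result. Step 4 and Part (b) serve only to exclude an empty cluster, which the formulas of [3] do not always do. For instance, without CL constraints their separation formula is satisfied by a constant assignment. If an empty cluster is permitted, Parts (a) and (c) suffice.

### 3.2 Combining the Objectives

**Bounding One Objective and Optimizing the Other.** By Section 2.2, a bound on the diameter or the separation is a set of CL or ML constraints. Corollary 3.2 therefore solves both bi-criteria problems of [3] in O(n²) time.

**Minimizing the Ratio.** For the ratio of diameter to separation, [3] uses O(n² log n) calls to 2SAT. We use instead the outer loop that Wang and Chen [14] gave for the unconstrained case. In each round, find a feasible 2-clustering z of minimum diameter, record it, and add ML(i, j) for every pair with D_ij ≤ sep(z). Stop when no feasible 2-clustering remains.

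**PROPOSITION 3.3.** *This procedure takes O(n³) time. For every 2-clustering y satisfying the original constraints, some recorded z has dia(z) ≤ dia(y) and sep(z) ≥ sep(y).*

**Proof:** Each successful round must-links the closest pair separated by z. Since z was feasible, these two points were in different components of the graph of ML constraints. So at most n − 1 rounds succeed, and each round takes O(n²) time.

Given y, consider the last round at whose start y is feasible, and let z be the clustering recorded in that round. Then dia(z) ≤ dia(y). Moreover, y violates a constraint added in that round, so sep(y) ≤ sep(z). ∎

The recorded clusterings thus attain every Pareto-optimal pair of values. When the distances between distinct points are positive, one of them minimizes dia/sep.

## 4 Removing the Calls to 2SAT: The Approximation Guarantee

Fix ε > 0, assume that D_min > 0 and that the constraints are feasible, and let D* be the optimal diameter. Theorem 4.1 of [3] provides

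- (a) a feasible clustering of diameter at most (1 + ε)D*, using
- (b) O(log log(D_max/D_min)) calls to 2SAT.

An analogous guarantee is given there for separation.

Corollary 3.2 meets both requirements for every ε at once, and for both objectives, since it returns the exact optimum and makes no calls. Nor is the work moved elsewhere. Its total time of O(n²) is the worst-case bound for a single call in [3], and is of the same order as the time needed to find D_min and D_max in the matrix.

**The Original Scheme.** The grid search of [3] is therefore unnecessary, but for completeness we check the statement for that particular scheme, using the rounding argument given there. We may assume n ≥ 3, as there is only one 2-clustering when n = 2. Then D_min ≤ D* ≤ D_max.

The scheme considers the values g_j = D_min(1 + ε)^j for 0 ≤ j ≤ q, where q = ⌈log_{1+ε}(D_max/D_min)⌉. It returns a feasible clustering of diameter at most g_j, for the least j with g_j ≥ D*. Either j = 0 and g_j = D*, or g_j = (1 + ε)g_{j−1} < (1 + ε)D*. Bisection locates j with at most ⌈log₂(q + 1)⌉ tests, which is the bound in (b).

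## 5 Conclusions and Future Work

Constrained 2-clustering by diameter or separation rests on one observation. A labeling that makes the most expensive available move has already paid enough to cover flipping all the unplaced points. Points can therefore be assigned without backtracking, provided that the prices determine the order.

The argument uses two features of the problem: the cost is a maximum, and a penalty depends only on whether two labels agree. It does not cover the sum or the difference of the two diameters, which [3] discusses as further uses of 2SAT. Whether the sum of diameters admits an equally direct treatment is a natural next question.
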